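\documentclass[11pt, reqno]{amsart}
\usepackage{amssymb, amsthm, amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eee}{{\rm e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bJ}{\mathbb{J}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Sylvester's problem for beta-type distributions: a direct proof]{Sylvester's problem for beta-type distributions:\\ a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

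\keywords{Sylvester problem, beta distribution, beta prime distribution, normal distribution, random simplex, internal angle, Laplace transform}

\begin{abstract}
Take $d+2$ i.i.d.\ random points in $\R^d$ with a normal, beta or beta prime distribution. Gusakova and Kabluchko expressed the probability that their convex hull is a simplex as an angle sum and as an explicit integral, under mild restrictions on the parameter. They took the integrals from earlier work on angles of regular and random simplices. We give a short self-contained proof of both expressions, for the same parameters, which uses no previously known angle formula. A computation for normal points with unequal variances turns, by uniqueness of the Laplace transform, into an identity for radial functions. The beta and beta prime integrals follow from this identity by a substitution.
\end{abstract}

\maketitle

\section{Introduction}

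Let $X_1,\ldots,X_{d+2}$ be independent random points in $\R^d$ whose common distribution $\mu$ gives no mass to hyperplanes. Almost surely, their convex hull $[X_1,\ldots,X_{d+2}]$ has at least $d+1$ vertices, so at most one point lies in the convex hull of the others. Hence
\begin{equation}\label{eq:p}
p_d(\mu):=\P\big[[X_1,\ldots,X_{d+2}]\text{ is a simplex}\big]=(d+2)\cdot\P\big[X_{d+2}\in[X_1,\ldots,X_{d+1}]\big].
\end{equation}
Finding this number is the $d$-dimensional form of Sylvester's four point problem. Kingman~\cite{kingman} found it for the uniform distribution in a ball. For the normal distribution, see Maehara~\cite{maehara} and Blatter~\cite{blatter} in the plane, and Frick, Newman and Pegden~\cite{FNP} in higher dimensions. Gusakova and Kabluchko~\cite{GK} treated the normal, beta and beta prime distributions in every dimension. Their results are Theorems~\ref{theo:normal} and~\ref{theo:beta} below.

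The proof in~\cite{GK} has two parts. A brief projection argument identifies $p_d(\mu)$ with twice the expected angle sum of a random simplex in $\R^{d+1}$. The value of this angle sum is then quoted, in the beta and beta prime cases from Kabluchko~\cite{K_angles}. The difficulty lies in the quoted formula. To obtain it, one computes expected external angles by means of the Ruben--Miles canonical decomposition~\cite{RM,KTZ}, ties them to the internal angles of simplices of all dimensions by a system of nonlinear relations~\cite{K_recursive}, and solves this system~\cite{K_angles}. Later extensions rest on the same method. Kabluchko and Panzo~\cite{KP} use the formulas of~\cite{K_angles} to find the probability of each combinatorial type. Kabluchko and Steigenberger~\cite{KSt} allow beta points with different parameters, by setting up and solving the nonlinear relations for beta cones.

\vspace*{2mm}
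The purpose of this note is to prove the theorems of~\cite{GK} without this theory. The main tools are Fourier inversion on the line and the Weierstrass approximation theorem. We first solve the problem for normal points with \emph{unequal} variances. We then write the answer as an identity which is linear in each of the $d+2$ densities and in which the variances do not otherwise occur. A measure is determined by its Laplace transform, so the identity extends to other radial densities, even though a beta density is not a mixture of normal ones. For beta and beta prime densities it is the desired formula. The formulas of~\cite{K_angles} for angle sums at vertices come out as a consequence. Angles at higher-dimensional faces, which~\cite{K_angles} also covers, are not considered here.

Several ingredients are known, and we reprove them for completeness. The reduction of the Gaussian problem to the angle of a fixed cone is the Gale duality argument of~\cite{FNP}; see also Baryshnikov and Vitale~\cite{BV}. The formula for this angle is due to Rogers~\cite{rogers}, following Daniels, for equal variances, and to Kabluchko and Schange~\cite[Theorem~1.6]{KSch} in general. Schange~\cite{schange} gives another short derivation. Kabluchko and Zaporozhets~\cite{KZ} used the inverse variance of \emph{one} point as a Laplace variable, in order to find the probability that a Gaussian polytope contains a given point. The behavior of beta-type densities under slicing and projection goes back to~\cite{miles,RM}. For the link to angles of random simplices we keep the projection argument of~\cite{GK}; see also~\cite{FK}. What appears to be new is the identity in Proposition~\ref{prop:slices}, which carries the Gaussian formula over to the other two families.

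Section~\ref{sec:results} contains the statements and Section~\ref{sec:proofs} the proofs.

\section{Results}\label{sec:results}

\subsection{Notation}
Throughout, $d\geq1$ and $n:=d+2$. We write $\|\cdot\|$ for the Euclidean norm and $\pos$ for the positive hull. The solid angle $\alpha(C)$ of a polyhedral cone $C$ is the probability that $C$ contains a standard normal vector, or equivalently a uniform unit vector, of its linear hull. The symbol $x_+^\beta$ stands for $x^\beta$ if $x>0$ and for $0$ otherwise. The space $\R^0$ is a single point of mass one. In terms of the closed set
\[
D:=\big\{(x_1,\ldots,x_n)\in(\R^d)^n: x_n\in[x_1,\ldots,x_{n-1}]\big\},
\]
equation~\eqref{eq:p} reads $p_d(\mu)=n\,\mu^{\otimes n}(D)$.

\subsection{Sylvester problem for normal points}
Let $e_1,\ldots,e_n$ be the standard basis of $\R^n$. The angles of the regular simplex $[e_1,\ldots,e_n]$ at its vertices add up to
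\[
\bJ_{n,1}(\infty):=n\cdot\alpha\big(\pos(e_1-e_n,\ldots,e_{n-1}-e_n)\big).
\]
The standard normal distribution function $\Phi$ is entire, and for real $s$ we have
\begin{equation}\label{eq:Phi}
\Phi(\ii s)=\frac12+\frac{\ii}{\sqrt{2\pi}}\int_0^s\eee^{w^2/2}\dd w.
\end{equation}

\begin{theorem}[Normal distribution, \cite{GK}]\label{theo:normal}
For the standard normal distribution $\mu_{\rm Gauss}$ on $\R^d$,
\[
p_d(\mu_{\rm Gauss})=2\,\bJ_{n,1}(\infty)=\frac{2n}{\sqrt{2\pi}}\int_{\R}\Phi^{n-1}\Big(\frac{\ii x}{\sqrt n}\Big)\,\eee^{-x^2/2}\dd x.
\]
\end{theorem}

\subsection{Sylvester problem for beta and beta prime points}
For $\beta>-1$, the beta distribution $\mu_{d,\beta}$ on $\R^d$ has density proportional to $(1-\|x\|^2)_+^\beta$. Its weak limit as $\beta\downarrow-1$ is the uniform distribution on the unit sphere, denoted by $\mu_{d,-1}$. For $\beta>d/2$, the beta prime distribution $\tilde\mu_{d,\beta}$ has density proportional to $(1+\|x\|^2)^{-\beta}$. In dimension one, the respective normalizing factors are
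\[
c_\beta=\frac{\Gamma(\beta+\frac32)}{\sqrt\pi\,\Gamma(\beta+1)},\qquad
\tilde c_\beta=\frac{\Gamma(\beta)}{\sqrt\pi\,\Gamma(\beta-\frac12)}.
\]
We abbreviate $p_d(\beta):=p_d(\mu_{d,\beta})$ and $\tilde p_d(\beta):=p_d(\tilde\mu_{d,\beta})$. For independent points $Y_1,\ldots,Y_n$ in $\R^{d+1}$ with distribution $\mu_{d+1,\beta}$, put
\[
\bJ_{n,1}(\beta):=n\cdot\E\,\alpha\big(\pos(Y_1-Y_n,\ldots,Y_{n-1}-Y_n)\big).
\]
This is the expected sum of the vertex angles of $[Y_1,\ldots,Y_n]$. Define $\tilde\bJ_{n,1}(\beta)$ in the same way from $\tilde\mu_{d+1,\beta}$.

\begin{theorem}[Beta and beta prime distributions, \cite{GK}]\label{theo:beta}
\leavevmode
\begin{itemize}
\item[(a)] Let $\beta\geq-1$ if $d\geq2$, and $\beta\geq-\frac12$ if $d=1$. With $\gamma:=2\beta+d$,
\begin{equation}\label{eq:beta}
p_d(\beta)=2n\,c_{\frac{\gamma n}2}\int_\R(\cosh x)^{-\gamma n-2}\Big(\frac12+\ii\,c_{\frac{\gamma-1}2}\int_0^x(\cosh y)^{\gamma}\dd y\Big)^{n-1}\dd x.
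\end{equation}
If $\beta\geq-\frac12$, then also $p_d(\beta)=2\,\bJ_{n,1}(\beta-\frac12)$.
\item[(b)] Let $\beta>d/2$. Then $\tilde p_d(\beta)=2\,\tilde\bJ_{n,1}(\beta+\frac12)$. If $\gamma:=2\beta-d>1/n$, then also
\begin{equation}\label{eq:betaprime}
\tilde p_d(\beta)=2n\,\tilde c_{\frac{\gamma n}2}\int_\R(\cosh x)^{1-\gamma n}\Big(\frac12+\ii\,\tilde c_{\frac{\gamma+1}2}\int_0^x(\cosh y)^{\gamma-1}\dd y\Big)^{n-1}\dd x.
\end{equation}
\end{itemize}
\end{theorem}

\begin{example}
Let $d=2$ and $\beta=-\frac12$, so that $\gamma=1$. Since $c_0=\frac12$ and $c_2=\frac{15}{16}$, formula~\eqref{eq:beta} gives
\[
p_2\Big(-\frac12\Big)=\frac{15}{16}\int_\R\frac{1-3\sinh^2x}{\cosh^6x}\dd x=\frac14.
\]
\end{example}

\subsection{An identity for radial functions}
Given Borel functions $g_1,\ldots,g_n:[0,\infty)\to[0,\infty)$ and $t\in\R$, define
\begin{align*}
S(t)&:=\int_D\ \prod_{j=1}^n g_j(\|x_j\|^2+t^2)\dd x_1\cdots\dd x_n,\\
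M_j(t)&:=\int_{\R^d}g_j(\|x\|^2+t^2)\dd x,\\
N_j(t)&:=\int_0^t\int_{\R^{d-1}}g_j(\|y\|^2+t^2-u^2)\dd y\dd u.
\end{align*}
One may think of $x\mapsto g_j(\|x\|^2+t^2)$ as the slice at height $t$ of a radial function on $\R^{d+1}$. Then $M_j(t)$ is the mass of this slice, and $S(t)$ is the mass which the product of the $n$ slices gives to $D$. The functions $S$ and $M_j$ are even, while $N_j$ is odd.

\begin{proposition}\label{prop:slices}
Suppose that all $M_j$ and $N_j$ are finite almost everywhere. Then
\begin{equation}\label{eq:slices}
\int_\R S(t)\dd t=2\int_\R M_n(t)\prod_{j=1}^{n-1}\Big(\frac12M_j(t)+\ii N_j(t)\Big)\dd t,
\end{equation}
provided the integral on the right converges absolutely.
\end{proposition}

\section{Proofs}\label{sec:proofs}

All three integral formulas come from the following Gaussian computation.

\begin{lemma}\label{lm:gauss}
Let $G_1,\ldots,G_n$ be independent standard normal vectors in $\R^d$. For $a\in(0,\infty)^n$, let $a^\perp\subset\R^n$ be the hyperplane orthogonal to $a$, and let $C_a:=\{v\in a^\perp: v_1,\ldots,v_{n-1}\geq0\}$. Then
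\[
\P\Big[\Big(\frac{G_1}{a_1},\ldots,\frac{G_n}{a_n}\Big)\in D\Big]=2\alpha(C_a)=\frac{2\|a\|}{\sqrt{2\pi}}\int_\R\eee^{-\|a\|^2t^2/2}\prod_{j=1}^{n-1}\Phi(\ii a_jt)\dd t.
\]
\end{lemma}

\begin{proof}
A tuple $(x_1,\ldots,x_n)$ lies in $D$ if and only if $\sum_j\lambda_jx_j=0$ for some nonzero $\lambda\in\R^n$ with $\sum_j\lambda_j=0$ and $\lambda_1,\ldots,\lambda_{n-1}\geq0$. Writing $\lambda_j=a_jv_j$, we see that our event is $\{L\cap C_a\neq\{0\}\}$, where
\[
L:=\{v\in a^\perp: v_1G_1+\ldots+v_nG_n=0\}.
\]
Project the $d$ rows of the matrix $(G_1,\ldots,G_n)$ orthogonally onto the $(d+1)$-dimensional space $a^\perp$. This gives $d$ independent standard normal vectors in $a^\perp$, and $L$ is their orthogonal complement there. Thus $L$ is a uniformly distributed line in $a^\perp$, that is, it has the law of $\R\xi$ with $\xi$ standard normal in $a^\perp$. The cone $C_a$ spans $a^\perp$ and meets $-C_a$ only at $0$. So the event has probability $2\,\P[\xi\in C_a]=2\alpha(C_a)$.

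To compute the angle, put $b:=a/\|a\|$ and let $\eta$ be a standard normal variable independent of $\xi$. Then $W:=\xi+\eta b$ is standard normal in $\R^n$, and $\eta=\sum_jb_jW_j$. Consider the integrable function
\[
h(y):=\frac{\eee^{-y^2/2}}{\sqrt{2\pi}}\,\P[\xi_j+yb_j\geq0\text{ for all }j<n],\qquad y\in\R.
\]
It satisfies $h(0)=\alpha(C_a)/\sqrt{2\pi}$, and it is continuous because each $\xi_j$ is normal with variance $1-b_j^2>0$. Completing the square gives $\E[\eee^{zW_j}\ind_{\{W_j\geq0\}}]=\eee^{z^2/2}\Phi(z)$ for real $z$, hence for complex $z$. In particular,
\begin{equation}\label{eq:Phibound}
\eee^{-s^2/2}\,|\Phi(\ii s)|\leq\tfrac12,\qquad s\in\R.
\end{equation}
By the independence of $W_1,\ldots,W_n$,
\[
\int_\R\eee^{\ii sy}h(y)\dd y=\E\big[\eee^{\ii s\eta}\,\ind_{\{W_1,\ldots,W_{n-1}\geq0\}}\big]=\eee^{-s^2/2}\prod_{j=1}^{n-1}\Phi(\ii b_js).
\]
By~\eqref{eq:Phibound}, the right-hand side has modulus at most $\eee^{-b_n^2s^2/2}$, so it is integrable. By Fourier inversion, its integral equals $2\pi h(0)=\sqrt{2\pi}\,\alpha(C_a)$. Now substitute $s=\|a\|t$.
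\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:normal}]
For $a=(1,\ldots,1)$ we have $C_a=\pos(e_1-e_n,\ldots,e_{n-1}-e_n)$. Multiply the formula of Lemma~\ref{lm:gauss} by $n$ and put $x=\sqrt n\,t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slices}]
\emph{Step 1: exponential functions.} Let $g_j(r)=\eee^{-a_j^2r/2}$ with $a_j>0$. Then
\[
M_j(t)=\frac{(2\pi)^{d/2}}{a_j^d}\,\eee^{-a_j^2t^2/2},\qquad
N_j(t)=M_j(t)\,\frac{a_j}{\sqrt{2\pi}}\int_0^t\eee^{a_j^2u^2/2}\dd u.
\]
By~\eqref{eq:Phi}, we get $\frac12M_j(t)+\ii N_j(t)=M_j(t)\Phi(\ii a_jt)$. This is bounded by~\eqref{eq:Phibound}, so the right-hand side of~\eqref{eq:slices} converges absolutely. The slice $x\mapsto g_j(\|x\|^2+t^2)$ is $M_j(t)$ times the density of $G_j/a_j$. Hence $S(t)=P\cdot M_1(t)\cdots M_n(t)$, where $P$ is the probability in Lemma~\ref{lm:gauss}. After cancelling a constant, \eqref{eq:slices} becomes
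\[
P\int_\R\eee^{-\|a\|^2t^2/2}\dd t=2\int_\R\eee^{-\|a\|^2t^2/2}\prod_{j=1}^{n-1}\Phi(\ii a_jt)\dd t,
\]
which is the statement of that lemma.

\emph{Step 2: general functions.} For $K\subseteq\{1,\ldots,n-1\}$ put
\[
I_K:=2^{|K|-d}\int_0^\infty\prod_{j\in K}N_j(t)\prod_{j\in\{1,\ldots,n\}\setminus K}M_j(t)\dd t.
\]
Both $\frac12M_j$ and $|N_j|$ are at most $|\frac12M_j+\ii N_j|$, so all $I_K$ are finite under the assumptions of the proposition. Expand the product in~\eqref{eq:slices}. The terms with an odd number of factors $N_j$ are odd in $t$ and integrate to zero. The other terms are even. Therefore, \eqref{eq:slices} is equivalent to
\begin{equation}\label{eq:positive}
\int_0^\infty S(t)\dd t+\sum_{|K|\equiv2\ ({\rm mod}\ 4)}I_K=\sum_{|K|\equiv0\ ({\rm mod}\ 4)}I_K.
\end{equation}

By Tonelli's theorem, each term of~\eqref{eq:positive} is the integral of $g_1(r_1)\cdots g_n(r_n)$ against a positive measure on $[0,\infty)^n$ which does not depend on $g_1,\ldots,g_n$. For $I_K$, this measure is the image of $2^{|K|-d}$ times Lebesgue measure in the variables $t>0$, $x_j\in\R^d$ ($j\notin K$) and $(y_j,u_j)\in\R^{d-1}\times(0,t)$ ($j\in K$) under the map
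\[
r_j=\|x_j\|^2+t^2\quad(j\notin K),\qquad r_j=\|y_j\|^2+t^2-u_j^2\quad(j\in K).
\]
For the first term, it is the image of Lebesgue measure on $(0,\infty)\times D$ under $r_j=\|x_j\|^2+t^2$. So the two sides of~\eqref{eq:positive} are the integrals of $g_1(r_1)\cdots g_n(r_n)$ against two fixed positive measures $\nu$ and $\nu'$.

By Step~1, the Laplace transforms of $\nu$ and $\nu'$ are finite and equal on $(0,\infty)^n$. This forces $\nu=\nu'$. Indeed, multiply both measures by $\eee^{-r_1-\ldots-r_n}$ and map them into $[0,1]^n$ by $r\mapsto(\eee^{-r_1},\ldots,\eee^{-r_n})$. The resulting finite measures have the same moments, so they coincide by the Weierstrass theorem. Thus~\eqref{eq:positive} holds for all nonnegative Borel functions $g_1,\ldots,g_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:beta}]
Rescaling $y$ shows that, as functions of $r\geq0$,
\begin{equation}\label{eq:proj}
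\begin{aligned}
\int_{\R^k}(1-r-\|y\|^2)_+^\beta\dd y&={\rm const}\cdot(1-r)_+^{\beta+k/2}&&(\beta>-1),\\
\int_{\R^k}(1+r+\|y\|^2)^{-\beta}\dd y&={\rm const}\cdot(1+r)^{-\beta+k/2}&&(\beta>k/2).
\end{aligned}
\end{equation}
So deleting $k$ coordinates of a beta point raises its parameter by $k/2$, and for a beta prime point it lowers the parameter by $k/2$. We apply Proposition~\ref{prop:slices} with $g_1=\ldots=g_n=g$, where $g(\|x\|^2)$ is the density in question, and drop the index of $M_j$ and $N_j$. The inner integral in the definition of $N(t)$ is then the density of a single coordinate, evaluated at $\sqrt{t^2-u^2}$. To check convergence we use
\begin{equation}\label{eq:coshbound}
\Big|\int_0^x(\cosh y)^\kappa\dd y\Big|\leq|x|\,(\cosh x)^{\max(\kappa,0)},\qquad x,\kappa\in\R.
\end{equation}

\emph{Formula~\eqref{eq:beta} for $\beta>-1$.} The assumptions of (a) give $\gamma\geq0$. By~\eqref{eq:proj},
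\[
N(t)=c_{\frac{\gamma-1}2}\int_0^t(1-t^2+u^2)_+^{\frac{\gamma-1}2}\dd u,
\]
which is finite for $|t|\neq1$. For $|t|\geq1$ we have $S(t)=M(t)=0$. For $|t|<1$ put $\sigma:=\sqrt{1-t^2}$. The slice is a rescaled copy of the density, since $g(r+t^2)=\sigma^{2\beta}g(r/\sigma^2)$. As $D$ is invariant under dilations,
\[
M(t)=\sigma^\gamma,\qquad S(t)=\frac{p_d(\beta)}n\,\sigma^{\gamma n},\qquad\int_\R S(t)\dd t=\frac{p_d(\beta)}{n\,c_{\gamma n/2}}.
\]
Write $t=\tanh x$, so that $\sigma=1/\cosh x$ and ${\rm d}t=(\cosh x)^{-2}\dd x$. The substitution $u=\sigma\sinh y$ gives
\[
N(t)=\sigma^\gamma\,c_{\frac{\gamma-1}2}\int_0^x(\cosh y)^\gamma\dd y.
\]
With these values, \eqref{eq:slices} is exactly~\eqref{eq:beta}. The integral converges absolutely, as the proposition requires: by~\eqref{eq:coshbound}, the integrand in~\eqref{eq:beta} is
\begin{equation}\label{eq:dominated}
O\big((1+|x|)^{n-1}(\cosh x)^{-2}\big),\quad\text{locally uniformly in }\gamma\in[0,\infty).
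\end{equation}

\emph{Formula~\eqref{eq:beta} for $\beta=-1$ and $d\geq2$.} Independent uniform points on the sphere are almost surely distinct, hence in convex position, so $\mu_{d,-1}^{\otimes n}(D)=0$. Since $D$ is closed, weak convergence gives $p_d(\beta)\to0=p_d(-1)$ as $\beta\downarrow-1$. By~\eqref{eq:dominated} and dominated convergence, we may pass to the limit on the right-hand side of~\eqref{eq:beta} too.

\emph{Formula~\eqref{eq:betaprime}.} Now put $\sigma:=\sqrt{1+t^2}$ for $t\in\R$. Then $g(r+t^2)=\sigma^{-2\beta}g(r/\sigma^2)$. Using $\gamma n>1$ for the last equality, we obtain
\[
M(t)=\sigma^{-\gamma},\qquad S(t)=\frac{\tilde p_d(\beta)}n\,\sigma^{-\gamma n},\qquad\int_\R S(t)\dd t=\frac{\tilde p_d(\beta)}{n\,\tilde c_{\gamma n/2}}.
\]
Write $t=\sinh x$, so that $\sigma=\cosh x$ and ${\rm d}t=\cosh x\dd x$. By~\eqref{eq:proj} and the substitution $u=\sigma\tanh y$,
\[
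N(t)=\tilde c_{\frac{\gamma+1}2}\int_0^t(\sigma^2-u^2)^{-\frac{\gamma+1}2}\dd u=\sigma^{-\gamma}\,\tilde c_{\frac{\gamma+1}2}\int_0^x(\cosh y)^{\gamma-1}\dd y.
\]
With these values, \eqref{eq:slices} is exactly~\eqref{eq:betaprime}. By~\eqref{eq:coshbound}, the integrand is $O((1+|x|)^{n-1}(\cosh x)^{-\delta})$, where $\delta=\gamma n-1$ if $\gamma\leq1$ and $\delta=\gamma+d$ if $\gamma>1$. In both cases $\delta>0$, so the convergence is absolute.

\emph{The angle sums.} Here we argue as in~\cite{GK}. Let $Y_1,\ldots,Y_n$ be independent points in $\R^{d+1}$. In case (a), with $\beta\geq-\frac12$, give them the distribution $\mu_{d+1,\beta-1/2}$, and in case (b) the distribution $\tilde\mu_{d+1,\beta+1/2}$. Let $X_j$ be $Y_j$ without its last coordinate. By~\eqref{eq:proj}, $X_j$ has distribution $\mu_{d,\beta}$, respectively $\tilde\mu_{d,\beta}$. For $\beta=-\frac12$ this follows instead from the surface element $(1-\|x\|^2)^{-1/2}\dd x$ of a hemisphere.

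Almost surely, the vectors $Y_j-Y_n$, $j<n$, form a basis of $\R^{d+1}$. Let $C$ be their positive hull, and let $e:=(0,\ldots,0,1)$. We have $(X_1,\ldots,X_n)\in D$ if and only if some convex combination of these vectors, necessarily nonzero, is a multiple of $e$. This means that $e\in C$ or $-e\in C$, and the two cases exclude each other. By rotational invariance, $\P[w\in C]$ is the same for all unit vectors $w$, and averaging over $w$ shows that it equals $\E\,\alpha(C)$. The Sylvester probability is therefore $2n\,\E\,\alpha(C)$, which is $2\,\bJ_{n,1}(\beta-\frac12)$ in case (a) and $2\,\tilde\bJ_{n,1}(\beta+\frac12)$ in case (b).
\end{proof}

\begin{remark}
For a general radial density satisfying its assumptions, Proposition~\ref{prop:slices} evaluates only a weighted integral of the Sylvester probabilities of the normalized slices. The nonzero slices of a beta-type density are rescaled copies of one another, so these probabilities are all equal. This is why the identity determines $p_d(\mu)$ for the three families considered here.
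\end{remark}

\end{document}
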